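# More Measurements Can Hurt: Sharp Uniform Rates for Rank-Based Nearest Neighbor Regression on Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression in which each of $m$ training covariates is a density or a curve seen through $n$ measurements. The query is known exactly, and the error is measured uniformly over the support of the covariates. Reddi and Póczos bounded this error for $k$-NN assuming that balls have finite VC dimension, which fails for their function classes. We determine what can be achieved without this assumption by *rank rules*, the estimators that see only the responses listed in order of distance from the query.

Suppose the covariate law is Ahlfors $d$-regular for an integer $d$, the regression function is Lipschitz, the responses are bounded, and $n$ exceeds an explicit polynomial threshold in $m$. We treat histograms of Lipschitz densities bounded away from zero, and binned Lipschitz curves with Gaussian noise. In both cases the minimax rate of rank rules is $\min\{1,(\log n/m)^{1/(2+d)}\}$. It is attained by $k$-NN, and data-driven selection among $m$ rules does not improve it. This rate gets worse as $n$ grows, while the unrestricted minimax rate stays at $(\log m/m)^{1/(2+d)}$. For exact or exponentially precise covariates, we give an example in which, with probability close to one, two queries with regression values near 0 and 1 see identical sequences of binary responses.

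## 1 INTRODUCTION

Covariates such as densities and curves are rarely observed directly. One usually estimates each of them from $n$ measurements and applies a standard regression method to the estimates. Reddi and Póczos [15] analyzed $k$-nearest neighbor ($k$-NN) regression in this setting. Their bounds contain a measurement term that vanishes as $n\to\infty$, which suggests that precision can only help. They left lower bounds open.

Their local bounds [15, Theorems 3, 7 and 11] hold for all queries simultaneously. Such a guarantee is needed whenever the query depends on the data, for example when the fitted function is maximized. The price is a variance term of order $\nu_{\mathcal B}\log m/k$, where $\nu_{\mathcal B}$ is the VC dimension of balls. For Lipschitz densities and curves, however, $\nu_{\mathcal B}$ is infinite. One might hope that a low intrinsic dimension could take its place, perhaps after reweighting the neighbors or tuning $k$.

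We show that this hope fails for every rule that uses only the order of the neighbors. In the two applications of [15], with the estimates specified in Section 5, the quantity that replaces $\nu_{\mathcal B}\log m$ is $\log n$. A low-dimensional family can contain a great many nearly identical queries, each ordering almost equidistant neighbors in a different way. Some of these orders are misleading. Measurement noise blurs the differences between such queries, and this protection weakens as $n$ grows.

**Main Contributions:** We work with Ahlfors regular covariate laws, Lipschitz regression functions and bounded responses.

1. We construct an example in which, for exact or exponentially precise covariates, two queries with very different regression values see the same sequence of responses (Theorem 1).
2. If the expected measurement error $\Delta$ is polynomially small in $m$, we prove a lower bound of order $\min\{1,(\log(1/\Delta)/m)^{1/(2+d)}\}$ for all rank rules, including cross-validated $k$-NN (Theorem 2).
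3. We prove a uniform upper bound for $k$-NN in which anti-concentration of the measurement noise replaces the VC assumption (Theorem 3).
4. We show that the two bounds give the exact rate in distribution regression and function regression, once $n$ exceeds a polynomial threshold (Theorem 4).

The construction behind the lower bounds is in the appendix.

## 2 RELATED WORK

The uniform bounds of [15] build on Kpotufe [10], who also assumes finite VC dimension and proves a minimax lower bound for the integrated risk. Jiang's sup-norm bounds [9] contain the ambient dimension even for data on a manifold. See [2] for recent Euclidean results. Kudraszow and Vieu [11] prove uniform rates for exactly observed functional data, under entropy conditions and regularity of the small-ball probabilities. Rates for noisily observed functional covariates appear in [12, 14]. We know of no earlier uniform lower bound for the whole class of rank rules, or of one that increases with measurement precision.

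It is known that $k$-NN can be inconsistent in infinite dimension [4, 6, 7]. Those examples concern integrated risk and irregular regression functions. Ours have a Lipschitz regression function and a regular covariate law, and the failure is only in the uniform norm. Pestov [13] observed that an adversarial choice among almost equidistant neighbors can bias a vote. In our example the geometry supplies this choice, and the neighbor search is exact.

The closest precedent for our upper bound is the work of Huang, Jiang, Li and Wu [8] on coresets. They note that doubling dimension does not control the VC dimension of balls, and recover a probabilistic bound by randomly distorting the metric. Here the distortion is the measurement noise itself. We also borrow pairwise independent sampling from Chor and Goldreich [5], and the denoised nearest neighbor estimator from Xue and Kpotufe [19].

**Notation:** $B(P,r)$ is a closed ball. Positive constants $c,C$ may change from line to line and never depend on $m$, $n$ or $\Delta$. We write $a\asymp b$ if $ca\le b\le Ca$. The *composition* of a binary word is the pair (number of zeros, number of ones). Pairs are compared coordinatewise. Expectations of suprema are outer expectations.

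## 3 PRELIMINARIES

Let $\mu$ be a probability measure with support $\mathcal P$ in a metric space with distance $\rho$. The pairs $(P_i,Y_i)$, $i\le m$, are i.i.d., with $P_i\sim\mu$, $Y_i\in[0,1]$ and $\mathbb E[Y_i\mid P_i]=f(P_i)$. We observe $(\hat P_i,Y_i)$, where $\hat P_i$ is an estimate of $P_i$. As in [15], the query $P\in\mathcal P$ is given exactly. The loss is
$$\|\hat f-f\|_{\mathcal P}=\sup_{P\in\mathcal P}|\hat f(P)-f(P)|.$$
Throughout, $d\ge1$ is an integer.

**Definition 1.** *(Regular Measure) The measure $\mu$ is $(d,A)$-regular if $A^{-1}r^d\le\mu(B(P,r))\le Ar^d$ for all $P\in\mathcal P$ and $0<r\le1$.*

Such a measure has doubling dimension at most $d$ in the sense of [15].

Let $\mathbf Y(P)\in[0,1]^m$ list the responses in increasing order of $\rho(P,\hat P_i)$, with ties broken by index.

**Definition 2.** *(Rank Rule) A rank rule is a map $T:[0,1]^m\to\mathbb R$. Its estimate at $P$ is $T(\mathbf Y(P))$.*

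The $k$-NN estimator averages the first $k$ entries. Other rank rules include weighted and bagged neighbors [16, 3], local medians, and rules that choose $k$ at each query from running averages of the responses [1]. Cross-validation of $k$ selects one of $m$ rank rules. Algorithm 1 of [15] uses the values of the distances, so it is not a rank rule.

## 4 GENERAL FRAMEWORK FOR RANK RULES

We use two conditions on the measurements.

**(i)** $\mathbb E\rho(P_i,\hat P_i)\le\Delta$ for every $i$.

**(ii)** The triples $(P_i,\hat P_i,Y_i)$ are i.i.d., and $\hat P_i$ and $Y_i$ are independent given $P_i$. For some $0<h\le\tau$, we have $\mathbb P(\rho(P_i,\hat P_i)>\tau)\le m^{-2}$ and
$$\mathbb P\big(\rho(Q,\hat P_i)\in I\mid P_i=P\big)\le\tau$$
whenever $P,Q\in\mathcal P$, $\rho(P,Q)\ge\tau$, and $I\subset[0,1]$ is an interval of length $h$.

The lower bounds need only (i), which is the first assumption of [15]. The upper bound uses (ii).

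### 4.1 A FAMILY THAT SHUFFLES ITS NEIGHBORS

Let $\mathcal D$ be the class of 1-Lipschitz probability densities on $[0,1]^p$ that are bounded below by $1/2$. In Sections 4.1–4.3, $\rho$ is the $L_q$ distance, with $q=1$ or $q=2$. For an integer $K\ge4$, put
$$r_j=K^{-j-1},\qquad \lambda=K^{-d},\qquad w_j=(1-\lambda)\lambda^j\qquad(j\ge0).$$

**Lemma 1.** *There are constants $A$ and $\kappa\in(0,1/2]$, depending only on $d,q,K$, and a $(d,A)$-regular measure $\mu$ with compact support $\mathcal P\subset\mathcal D$, with the following properties.*

- *The support consists of disjoint shells $S_0,S_1,\dots$ and two further points, the limits of the even and of the odd shells.*
- *Each shell is a bi-Lipschitz image of $[0,1]^d$, and $\mu(S_j)=w_j$.*
- *For $j<l$, the distance between $S_j$ and $S_l$ is at least $\kappa r_j$. It is at least $\kappa$ if $j$ and $l$ have different parity.*

*Proof.* See the appendix. □

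In Sections 4.1–4.3, the responses are binary, and $f$ is constant on each shell and extended to the limit points by continuity. Let $J_i$ be the index of the shell containing $P_i$, and let $\mathcal J=(J_i,Y_i)_{i\le m}$. Let $W_j=(W_j^0,W_j^1)$ count the zeros and ones among the responses from $S_j$. Define
$$V_j=W_j+W_{j+2}+W_{j+4}+\cdots\quad(j\ge0),\qquad V_{-1}=V_0+V_1.$$

A query in a deep even shell will see the sample in groups: first $\dots,S_4,S_2,S_0$, and then all odd shells together. A query in a deep odd shell will see $\dots,S_3,S_1$, and then all even shells together.

For $e\in\{0,1\}$, let $\Gamma_e\subset\{0,1\}^m$ be the set of words obtained by permuting the responses within the groups for parity $e$. Equivalently, these are the words that have a prefix of composition $V_j$ for $j=-1$ and for every $j\ge0$ of parity $e$. For a set of words $E$, put $\pi_e(E)=|E\cap\Gamma_e|/|\Gamma_e|$.

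**Lemma 2.** *There is a constant $B$, depending only on $d,q,K$, such that the following holds for the measure of Lemma 1. Let $l\ge1$ have parity $e$, let $M=2^l$, and assume (i) with $\Delta\le M^{-B-1}$. There are fixed queries $Q_{l,1},\dots,Q_{l,M}\in S_l$ and, on an extended probability space, random words $\omega_1,\dots,\omega_M$ such that:*

- *given $\mathcal J$, the words are pairwise independent and uniform on $\Gamma_e$;*
- *with probability at least $1-4m^2/M$, $\mathbf Y(Q_{l,s})=\omega_s$ for all $s$.*

*Moreover, the balls of $\mathcal P$ have infinite VC dimension.*

*Proof.* See the appendix. □

By Chebyshev's inequality, any set $E$ determined by $\mathcal J$ satisfies
$$\mathbb P(\text{no }\omega_s\text{ lies in }E\mid\mathcal J)\le\frac1{M\pi_e(E)}.\tag{1}$$

The even and odd groups end at staggered ranks. The next lemma will make their constraints compatible.

**Lemma 3.** *If $\alpha\le f\le1-\alpha$ and $\lambda\le\alpha/2$, then with probability at least $1-24\sqrt\lambda/\alpha^2$,*
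$$W_{j+1}\le W_j\quad\text{for all }j\ge0.\tag{2}$$

*Proof.* Fix a label $y$ and put $x_j=mw_j$. The event $W_{j+1}^y>W_j^y$ requires $W_{j+1}^y\ge1$, so its probability is at most $\lambda x_j$. Also, $W_j^y-W_{j+1}^y$ has mean at least $\alpha x_j/2$ and variance at most $2x_j$. The probability is therefore at most $8/(\alpha^2x_j)$.

Use the first bound when $x_j\le\lambda^{-1/2}$ and the second otherwise. The two geometric sums total at most $12\sqrt\lambda/\alpha^2$. Now sum over the two labels. □

### 4.2 INCONSISTENCY UNDER PRECISE MEASUREMENTS

**Theorem 1.** *Let $0<\alpha<1/2$. There are a $(d,A)$-regular measure on $\mathcal D$, a Lipschitz function $f$ and a constant $C$ with the following property. Suppose the responses are binary, $m\ge1$, and (i) holds with $0\le\Delta\le e^{-Cm}$. Then with probability at least $1-\alpha$, there are $P,P'\in\mathcal P$ such that*
$$f(P)=\alpha,\qquad f(P')=1-\alpha,\qquad \mathbf Y(P)=\mathbf Y(P').$$
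*The constants $A$, $C$ and the Lipschitz constant depend only on $\alpha,d,q$.*

On this event every rank rule has uniform error at least $1/2-\alpha$, even if it is chosen after seeing the entire sample. The constant estimate $1/2$ does just as well.

*Proof.* Choose $K$ so that $24\sqrt\lambda/\alpha^2\le\alpha/2$. Let $f=\alpha$ on even shells and $f=1-\alpha$ on odd shells. This function is $\kappa^{-1}$-Lipschitz by Lemma 1.

On the event (2) we have $V_{-1}\ge V_0\ge V_1\ge\cdots$, and these pairs are eventually zero. Hence some word $\omega$ has a prefix of composition $V_j$ for every $j\ge-1$. Choose one as a function of $\mathcal J$. It belongs to $\Gamma_0\cap\Gamma_1$, so $\pi_e(\{\omega\})\ge2^{-m}$ for both parities.

Let $l$ be the least integer with $2^l\ge24\cdot2^m/\alpha$. For large $C$, Lemma 2 applies at levels $l$ and $l+1$. By (1), each of these shells contains a query that sees $\omega$, except with total probability at most $2(2^m+4m^2)/2^l\le\alpha/2$. Lemma 3 completes the proof. □

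### 4.3 LOWER BOUND ON CONVERGENCE RATES

With less precise measurements, too few queries remain to reproduce a prescribed word. There are still enough to mislead every rule on a long list.

**Theorem 2.** *There are constants $A,c,C$, depending only on $d,q$, and a $(d,A)$-regular measure on $\mathcal D$ with the following property. For every $m\ge2$ and $0<\Delta\le m^{-C}$, there is a 1-Lipschitz $f$ such that, for binary responses, any measurements satisfying (i), and any fixed list $\mathcal T$ of at most $\Delta^{-c}$ rank rules,*
$$\mathbb P\left(\min_{T\in\mathcal T}\|T(\mathbf Y(\cdot))-f\|_{\mathcal P}\ge c\min\left\{1,\Big(\frac{\log(1/\Delta)}m\Big)^{\frac1{2+d}}\right\}\right)\ge\frac34.$$

The list may be designed with full knowledge of $\mu$ and $f$. By enlarging $C$, we may assume $\Delta^{-c}\ge m$, so every data-driven choice of a global $k$ is covered.

*Proof.* Fix $K$ so that Lemma 3 with $\alpha=1/4$ fails with probability at most $1/20$. Let $l$ be the largest integer with $\Delta\le2^{-(l+1)(B+1)}$, and put $M=2^l$. Lemma 2 applies at levels $l$ and $l+1$, and $\log M\asymp\log(1/\Delta)$. By enlarging the constant in $\Delta\le m^{-C}$, we can make $M$ exceed any fixed power of $m$.

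For an index $j_*\ge0$ chosen below, put $\varepsilon=\kappa r_{j_*}\le1/4$ and
$$f=\begin{cases}\frac12+(-1)^j\varepsilon&\text{on }S_j,\ j\ge j_*,\\[2pt] \frac12&\text{on }S_j,\ j<j_*.\end{cases}$$
This function is 1-Lipschitz by Lemma 1.

For a rule $T$, let $E_T=\{\omega:T(\omega)\le1/2\}$. Let $F_T$ be the set of count sequences $V=(V_j)_{j\ge-1}$ for which
$$\pi_0(E_T)<M^{-1/2}\quad\text{and}\quad\pi_1(E_T^c)<M^{-1/2}.$$
We show that $F_T$ is unlikely, first in an artificial experiment and then in the real one.

**A pure-noise experiment.** Put $u_{-1}=1$ and $u_j=w_j+w_{j+2}+\cdots=\lambda^j/(1+\lambda)$ for $j\ge0$. Under a new law $\mathbb Q$, draw $m$ independent uniform points of $[0,1]$ and give them independent fair labels. Let $\omega^*$ list the labels from left to right. Let $V_j$ be the composition of the labels in $[0,u_j]$, and define $\Gamma_e$ and $\pi_e$ by the same prefix conditions as before.

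Given $V_{-1}$ and the $V_j$, $j\ge0$, of parity $e$, the word $\omega^*$ is uniform on $\Gamma_e$. Hence $\mathbb Q(\omega^*\in E,\ \pi_e(E)<\xi)\le\xi$ for every fixed $E$ and $\xi>0$. Since $\omega^*$ lies in $E_T$ or in its complement,
$$\mathbb Q(V\in F_T)\le2M^{-1/2}.\tag{3}$$

**Change of measure.** For $j\ge-1$, put $D_j=V_j-V_{j+1}$ and $\nu_j=m(u_j-u_{j+1})/2$. Then $\nu_j\asymp mu_j$. Under $\mathbb Q$, the counts $D_j^y$ are multinomial with means $\nu_j$. Under the real law,
$$\operatorname{Var}D_j^y\le2mu_j,\qquad|\mathbb ED_j^y-\nu_j|\le2m\varepsilon\min(u_j,u_{j_*}).$$
Let $j_0=O(\log m)$ be the least integer with $m\lambda^{j_0}\le1/100$. Summing geometric series gives
$$\mathbb EX\le C(\log m+m\varepsilon^2\lambda^{j_*}),\qquad\text{where }X=\sum_{j=-1}^{j_0-1}\sum_{y=0}^1\frac{(D_j^y-\nu_j)^2}{\nu_j}.$$
Let $\mathcal H$ be the event that (2) holds, no shell with index at least $j_0$ is occupied, and $X\le100\,\mathbb EX$. It is determined by $V$, and $\mathbb P(\mathcal H)\ge0.9$.

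Write $\operatorname{po}(x;\nu)=e^{-\nu}\nu^x/x!$. Stirling's bounds and $\log z\le z-1$ give, for integers $x\ge0$,
$$\frac{e^{-1-(x-\nu)^2/\nu}}{\sqrt{1+x}}\le\operatorname{po}(x;\nu)\le\frac1{\sqrt{1+x}}.\tag{4}$$
A multinomial probability with $m$ trials equals $m!\,e^mm^{-m}$ times the product of the Poisson probabilities with the same means. Under the real law, $V$ determines the multinomial counts $W$ and is determined by them. Thus, for a value $v$ of $V$ allowed by $\mathcal H$,
$$\frac{\mathbb P(V=v)}{\mathbb Q(V=v)}=\frac{\prod_{j\ge0,\,y}\operatorname{po}(W_j^y;\mathbb EW_j^y)}{\prod_{j\ge-1,\,y}\operatorname{po}(D_j^y;\nu_j)}.$$

By (2), $D_j=W_j-W_{j+1}+W_{j+2}-\cdots$ lies between $0$ and $W_j$ for $j\ge0$. We bound the factors in three ranges.

- For $0\le j<j_0$, (4) bounds the ratio of the $(j,y)$ factors by $\exp(1+(D_j^y-\nu_j)^2/\nu_j)$.
- Each of the two factors with $j=-1$ obeys the same bound multiplied by $\sqrt{1+m}$.
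- For $j\ge j_0$ all counts vanish, and these factors together contribute at most $e^{mu_{j_0}}\le e$.

Therefore, on $\mathcal H$,
$$\frac{\mathbb P(V=v)}{\mathbb Q(V=v)}\le\exp\{C_1(\log m+m\varepsilon^2\lambda^{j_*})\},\tag{5}$$
where $C_1$ does not depend on $j_*$.

**Conclusion.** Let $j_*$ be the least index with $C_1m\varepsilon^2\lambda^{j_*}\le\frac18\log M$. Since $\varepsilon^2\lambda^{j_*}$ is a constant multiple of $\varepsilon^{2+d}$, minimality gives
$$\varepsilon\ge c\min\{1,(\log M/m)^{1/(2+d)}\}.$$
As $M$ exceeds a large power of $m$, we also have $j_*\le l$ and $C_1\log m\le\frac18\log M$. The right side of (5) is then at most $M^{1/4}$.

Take $c$ so small that $|\mathcal T|\le M^{1/8}$. By (3) and (5),
$$\mathbb P(V\in F_T\text{ for some }T\in\mathcal T)\le0.1+2M^{-1/8}.$$
Suppose $V\notin F_T$. By (1), except with conditional probability $M^{-1/2}$, either a word from the even level lies in $E_T$ or a word from the odd level lies in $E_T^c$. When these words agree with those seen by their queries, $T$ errs by at least $\varepsilon$. Indeed, $f=1/2+\varepsilon$ at the even level and $f=1/2-\varepsilon$ at the odd level.

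The total exceptional probability is at most $0.1+2M^{-1/8}+M^{-3/8}+8m^2/M\le1/4$. □

### 4.4 UPPER BOUND WITHOUT VC DIMENSION

We return to an arbitrary metric space and responses in $[0,1]$.

**Theorem 3.** *Let $\mu$ be $(d,A)$-regular, let $f$ be 1-Lipschitz, and assume (ii) with $m\ge2$. Put*
$$\epsilon=\Big(\frac{\log(m/h)}m\Big)^{1/(2+d)},\qquad k=\lceil m\epsilon^d\rceil.$$
*There are $c,C$, depending only on $d,A$, such that if $\epsilon\le c$ and $\tau\le c\epsilon$, the $k$-NN estimator satisfies $\|\hat f-f\|_{\mathcal P}\le C\epsilon$ with probability at least $1-C/m$.*

*Proof.* Put $\Lambda=\log(m/h)$, so that $k\epsilon^2\ge\Lambda$ and $k\le2m\epsilon^d$. Let $r_\pm=(4A)^{\pm1/d}\epsilon$. For small $c$ we have $2r_+\le1$ and $\tau\le r_-/4$.

By regularity, $\mathcal P$ has an $(h/4)$-net $\mathcal N$ with at most $A(8/h)^d$ points. Write $N_k(P)$ for the indices of the $k$ estimates nearest to $P$, and $\hat r_k(P)$ for the distance to the $k$-th of them. We restrict to the event $\max_i\rho(P_i,\hat P_i)\le\tau$, which has probability at least $1-1/m$, and establish three facts for each $Q\in\mathcal N$.

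**Radius.** We have $m\mu(B(Q,r_-))\le k/4$ and $m\mu(B(Q,r_+))\ge2k$. By Chernoff's bound, except with probability $2e^{-k/4}$,
$$r_--\tau\le\hat r_k(Q)\le r_++\tau.\tag{6}$$

**Few points at any one distance.** Cover $[r_--\tau,r_++2\tau]$ by at most $1/h$ consecutive intervals of length $h$, all contained in $[r_--\tau,r_++3\tau]$. Let $I$ be one of them. The event
$$\rho(Q,\hat P_i)\in I,\qquad\rho(P_i,\hat P_i)\le\tau$$
forces $\tau\le\rho(Q,P_i)\le2r_+$. By (ii), its probability is at most $A(2r_+)^d\tau\le C\epsilon^{d+1}$. Hence at most $Ck\epsilon$ indices satisfy it, except with probability $e^{-k\epsilon}$.

**Response noise.** Condition on all $(P_i,\hat P_i)$. By Hoeffding's inequality, except with probability $2e^{-2(d+1)\Lambda}$,
$$\Big|\frac1k\sum_{i\in N_k(Q)}(Y_i-f(P_i))\Big|\le\sqrt{d+1}\,\epsilon.$$

Since $e^{-\Lambda}=h/m$ and $\epsilon\le c$, a union bound shows that all three facts hold throughout $\mathcal N$, and for all the intervals, with probability at least $1-C/m$. On this event the bias at $Q\in\mathcal N$ is at most $r_++2\tau$, so $|\hat f(Q)-f(Q)|\le C\epsilon$.

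Now let $P\in\mathcal P$, and choose $Q\in\mathcal N$ within $h/4$ of it. Every $i\in N_k(P)\setminus N_k(Q)$ satisfies
$$\hat r_k(Q)\le\rho(Q,\hat P_i)\le\hat r_k(Q)+h/2.$$
Two of our intervals cover this range, so there are at most $Ck\epsilon$ such indices. Thus $|\hat f(P)-\hat f(Q)|\le C\epsilon$. Finally, $|f(P)-f(Q)|\le h\le\epsilon$. □

## 5 APPLICATIONS

We now consider the two applications of [15], taking $p=1$ in function regression. Put $\Delta_n=n^{-1/(2+p)}$ and $G=\lfloor n^{1/(2+p)}\rfloor$. Throughout this section, $m$ is larger than a constant, $n\ge3$, and
$$\Delta_n\sqrt{\log n}\le m^{-1/(2+d)}.\tag{7}$$
Up to the logarithm, this is the range in which the measurement term of [15] is below the usual statistical error. It implies $m^2\le n^{2+d}$. In both models, measurements are taken independently for different $i$, and independently of the responses given the covariates.

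### 5.1 DISTRIBUTION REGRESSION

Here $\mathcal P\subset\mathcal D$ and $\rho$ is the $L_1$ distance. We draw $n$ independent points from $P_i$. The estimate $\hat P_i$ is their histogram on $G^p$ equal cubes.

**Lemma 4.** *Condition (i) holds with $\Delta=C\Delta_n$. Condition (ii) holds with $h=n^{-3}$ and $\tau=C\Delta_n\sqrt{\log n}$.*

*Proof.* Fix $P_i=P$, and note that $1/2\le P\le1+\sqrt p$. On each cube, the histogram has bias at most $\sqrt p/G$ and variance at most $CG^p/n\le C\Delta_n^2$. This gives (i).

Bernstein's inequality and a union bound give
$$\|\hat P_i-P\|_\infty\le\beta:=C\Delta_n\sqrt{\log n}\tag{8}$$
except with probability $n^{-(2+d)}$. We may assume $\beta\ge\sqrt p/G$. Set $\tau=8\beta$.

Suppose $\rho(P,Q)\ge\tau$. The positive and negative parts of $P-Q$ each have integral at least $4\beta$, and $P-Q$ is 2-Lipschitz. So there are cubes $b,b'$ with $P-Q\ge2\beta$ on $b$ and $Q-P\ge2\beta$ on $b'$. Let $H,H'$ be their sample counts. On the event (8),
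$$\rho(Q,\hat P_i)=(H-H')/n+R,\tag{9}$$
where $R$ is a function of the other counts.

Condition on those other counts. Then $s=H+H'$ is fixed, and $H$ is binomial with $s$ trials and a success probability bounded away from 0 and 1. The possible values of the right side of (9) are $2/n$ apart. An interval of length $n^{-3}$ contains at most one of them, and so has conditional probability at most $C/\sqrt{s+1}$.

The variable $s$ is binomial with $n$ trials and success probability at least $G^{-p}$. Hence
$$\mathbb E(s+1)^{-1/2}\le\big(\mathbb E(s+1)^{-1}\big)^{1/2}\le(G^p/n)^{1/2}\le\Delta_n.$$
The probability in (ii) is therefore at most $C\Delta_n+n^{-(2+d)}\le\tau$. □

### 5.2 FUNCTION REGRESSION

Here $\mathcal P$ consists of 1-Lipschitz functions on $[0,1]$, and $\rho$ is the $L_2$ distance. We observe $P_i(j/n)+\zeta_{ij}$ for $j\le n$. The errors $\zeta_{ij}$ are independent $N(0,\tilde\sigma^2)$ variables, with $\tilde\sigma>0$ fixed. The estimate $\hat P_i$ averages the observations on each bin $((b-1)/G,b/G]$.

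**Lemma 5.** *The conclusions of Lemma 4 hold in this model.*

*Proof.* On each bin the bias is at most $1/G$, and the noise is Gaussian with variance at most $2\tilde\sigma^2G/n$. This gives (i) and the tail bound (8).

Let $Z$ be the value of $\hat P_i$ on the first bin, and let $\bar Q$ be the mean of $Q$ there. Given $P_i$,
$$\rho(Q,\hat P_i)^2=(Z-\bar Q)^2/G+R,$$
where $R$ is independent of $Z$. Given $R$, the requirement $\rho(Q,\hat P_i)\in I$ confines $Z$ to a set of length at most $2\sqrt{2Gh}$. The density of $Z$ is at most $\sqrt{n/(2\pi G)}/\tilde\sigma$. The probability is therefore at most $2\sqrt{nh}/\tilde\sigma=2/(n\tilde\sigma)\le\tau$. □

### 5.3 MINIMAX RATES

In either model, consider the worst-case value of $\mathbb E\|\hat f-f\|_{\mathcal P}$ over all $(d,A)$-regular $\mu$, all 1-Lipschitz $f$, and all response laws on $[0,1]$ with conditional mean $f$. Let $R^{\rm all}_{m,n}$ be its infimum over all estimators. Let $R^{\rm rank}_{m,n}$ be its infimum over estimators that select, in any data-dependent way, one rule from a fixed list of at most $m$ rank rules.

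**Theorem 4.** *Let $A\ge A_0(d)$, where $A_0(d)$ is a sufficiently large constant. In both models, for all sufficiently large $m$ and all $n\ge3$ satisfying (7),*
$$R^{\rm rank}_{m,n}\asymp\min\left\{1,\Big(\frac{\log n}m\Big)^{\frac1{2+d}}\right\},\qquad R^{\rm all}_{m,n}\asymp\Big(\frac{\log m}m\Big)^{\frac1{2+d}}.$$
*The constants depend only on $d,p,A,\tilde\sigma$. The first rate is attained by $k$-NN with a deterministic $k\asymp\min\{m,\ m^{2/(2+d)}(\log n)^{d/(2+d)}\}$.*

*Proof.* We begin with the second rate, for which both arguments are standard. Put $\epsilon_0=(\log m/m)^{1/(2+d)}$.

**Lower bound for all estimators** (compare [17]). Take a regular measure and let $\epsilon=c\epsilon_0$. Its support contains $N\ge A^{-1}(2\epsilon)^{-d}$ points $Q_v$ that are $2\epsilon$-separated. Use binary responses with
$$f_0=1/2,\qquad f_v=1/2+(\epsilon-\rho(\cdot,Q_v))_+.$$
These functions are at uniform distance at least $\epsilon$ from each other. Even with exact covariates, the Kullback–Leibler divergence of each alternative from $f_0$ is at most $4Am\epsilon^{2+d}$. For small $c$, this is at most $(\log N)/16$. Under these two conditions, Fano's method [18, Theorem 2.5] gives a minimax expected error of at least a constant times $\epsilon$.

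**Upper bound for all estimators.** Take $k=\lceil m\epsilon_0^d\rceil$. Following [19], answer a query $P$ with the $k$-NN average centered at the estimate $\hat P_i$ nearest to $P$.

By (7), $\tau\le C\epsilon_0$. Applying the upper bound in (6) on an $\epsilon_0$-net gives $\sup_P\hat r_k(P)\le C\epsilon_0$ with probability at least $1-C/m$. The bias is then at most $3\hat r_k(P)+\tau\le C\epsilon_0$. Only $m$ different averages occur, so Hoeffding's inequality bounds all their noise terms by $C\epsilon_0$ with probability at least $1-C/m$.

**Upper bound for rank rules.** Apply Theorem 3 with Lemma 4 or 5. By (7),
$$\log(m/h)\asymp\log n,\qquad\tau/\epsilon\le C(\log n)^{-1/(2+d)}.$$
The hypothesis on $\tau$ thus holds for large $m$. If $\epsilon$ exceeds the constant in Theorem 3, take $k=m$, whose error is at most one.

**Lower bound for rank rules.** Use $q=1$ for densities and $q=2$ for curves, with $\Delta=C\Delta_n$. If $\Delta$ is small enough for Theorem 2, that theorem gives the result, because $\log(1/\Delta)\asymp\log n$. Otherwise $\log n\le C\log m$, and the lower bound for all estimators suffices. □

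Within the range (7), rank rules are therefore minimax rate-optimal exactly when $\log n=O(\log m)$. Their worst-case uniform error tends to zero exactly when $\log n=o(m)$. In distribution regression with superpolynomial $n$, discarding all but $m^{2+p}$ points from each sample strictly improves the worst-case rate of $k$-NN.

## 6 CONCLUSION

The VC assumption in the uniform fixed-$k$ bounds of [15] cannot be replaced by intrinsic dimension alone. No other rank rule repairs this, even with cross-validation. Measurement noise does provide a substitute, and in the two models above its exact cost is $\log n$.

These are worst-case statements about the uniform norm. The misleading queries are rare, and we make no claim against pointwise or integrated bounds. Our example has disconnected support and spheres of positive mass, and the lower bounds use binary responses. We have not determined the rates for Gaussian responses, or for $n$ below the range (7).

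## APPENDIX

### A PROOF OF LEMMA 1

We build the family in $\ell_q$ and then embed it into $\mathcal D$. Write $\|\cdot\|$ for the $\ell_q$ norm. For $l\ge1$, put $M_l=2^l$ and $\eta_l=r_lM_l^{-8}$.

**Sorting functions.** Let $\mathbb F$ be the field with $M_l^2$ elements, and let $z_1,\dots,z_{M_l}$ be distinct elements of it. Fix a bijection $\iota$ from $\mathbb F$ to $\{i/M_l^2:0\le i<M_l^2\}$. Divide $[0,1]$ into $M_l^4$ equal intervals, indexed by $(a,b)\in\mathbb F^2$. On interval $(a,b)$, set
$$\bar g_{l,s}=\iota(a+z_sb),\qquad1\le s\le M_l.$$
Under Lebesgue measure, these step functions are uniform on the range of $\iota$ and pairwise independent in $s$.

Interpolate linearly to the next value on the final $1/M_l$ fraction of each interval except the last. This gives $M_l^5$-Lipschitz functions $g_{l,s}:[0,1]\to[0,1]$. They agree with $\bar g_{l,s}$ outside a common *transition set* of measure at most $1/M_l$. Also define the tents $\theta_{l,s}(x)=(1-|M_lx-s|)_+$.

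**Shells.** We use the following distinct unit coordinate vectors:

- $\mathbf e_0$ and $\mathbf e_1$, which record parity;
- $\mathbf e_{j,a}$ for $j\ge0$ and $0\le a\le d$, used only by shell $j$;
- $\mathbf e_{j,l,s}$ for $0\le j<l$ and $1\le s\le M_l$, used only by shells $j$ and $l$.

For $t\in[0,1]^d$, let
$$v_j(t)=\frac{r_j}{4d}\sum_{a=1}^dt_a\mathbf e_{j,a}+\sum_{l>j}\sum_{s=1}^{M_l}\eta_l\big(1-g_{l,s}(t_1)\big)\mathbf e_{j,l,s}+\sum_{0\le i<j}\sum_{s=1}^{M_j}\eta_j\theta_{j,s}(t_1)\mathbf e_{i,j,s}.$$
The sum of the suprema of its coordinates, and the sum of their Lipschitz constants, are both at most
$$r_j/4+\sum_{l>j}r_l4^{-l}+j\,r_j64^{-j}\le r_j/2.$$
With $c_j=(1-r_j^q)^{1/q}$, define
$$\Phi_j(t)=v_j(t)+\big(r_j^q-\|v_j(t)\|^q\big)^{1/q}\mathbf e_{j,0}+c_j\mathbf e_{j\bmod2}.$$
The first two terms together have norm exactly $r_j$. The map $x\mapsto(r_j^q-x^q)^{1/q}$ is 1-Lipschitz on $[0,r_j/2]$, so
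$$\frac{r_j}{4d}|t-t'|_\infty\le\|\Phi_j(t)-\Phi_j(t')\|\le r_j|t-t'|_\infty.\tag{10}$$

Let $S_j=\Phi_j([0,1]^d)$. The even shells converge to $\mathbf e_0$ and the odd shells to $\mathbf e_1$. Together with these two points, they form a compact set. Let $\mu$ be the law of $\Phi_J(t)$, where $\mathbb P(J=j)=w_j$ and $t$ is independent and uniform.

**Distances between shells.** Fix $j<l$. Apart from parity, the two shells share only the coordinates $\mathbf e_{j,l,s}$. If the values in such a coordinate are $x,y\in[0,\eta_l]$, put $\chi(x,y)=x^q+y^q-|x-y|^q$. This equals $2\min(x,y)$ for $q=1$ and $2xy$ for $q=2$. Summing over the shared coordinates,
$$\|\Phi_j(t)-\Phi_l(t')\|^q=R_{j,l}-\sum_s\chi(x_s,y_s),\tag{11}$$
where
$$R_{j,l}=\begin{cases}r_j^q+r_l^q+(c_l-c_j)^q&\text{if }j\equiv l\pmod2,\\2&\text{otherwise.}\end{cases}$$
The sum in (11) lies between $0$ and $2M_l\eta_l^q\le r_l^q$. Also, $0\le c_l-c_j\le r_j$. Distances between the two shells therefore lie in $[r_j,3r_j]$ for equal parity, and in $[1,2]$ otherwise.

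**Regularity.** Take $x\in S_j$ and $r<1$, and recall that $w_j\asymp r_j^d$. By (10), $S_j$ contributes mass of order $\min(r,r_j)^d$ to $B(x,r)$. Another shell $S_i$ can meet this ball only if $r_i\le r$, and such shells have total mass $O(r^d)$. This proves the upper bound, and also the lower bound for $r<3r_j$.

If $r\ge3r_j$, take the least $i$ of the same parity as $j$ with $3r_i\le r$. The ball contains $S_i$, and $r_i\ge r/(3K^2)$. This gives the lower bound. The same argument applies to the two limit points. Larger radii only affect the constant, since the diameter is at most 2.

**Embedding.** Give each coordinate $i$ its upper bound $a_i$, namely $1$, $r_j$ or $\eta_l$ according to its type. Then
$$\Sigma=\sum_i\sqrt{a_i}=2+(d+1)\sum_j\sqrt{r_j}+\sum_llM_l\sqrt{\eta_l}<\infty.$$
Choose intervals in $[0,1]$ with disjoint interiors and lengths $\sqrt{a_i}/\Sigma$. Fix a Lipschitz function $\varphi$ on $\mathbb R$, supported in $[0,1]$, with integral zero and $L_q$ norm one. Rescale it to the $i$-th interval, preserving its $L_q$ norm, and call the result $\varphi_i$. Then $\operatorname{Lip}(\varphi_i)\le\operatorname{Lip}(\varphi)\Sigma^2/a_i$.

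Map a sequence $x$ to the function
$$P_x(z)=1+\kappa\sum_ix_i\varphi_i(z_1),\qquad z\in[0,1]^p.$$
The supports are disjoint. So for a small constant $\kappa$, every $P_x$ in our family is $\tfrac12$-Lipschitz, takes values in $[1/2,3/2]$, and integrates to one. Moreover, $\|P_x-P_{x'}\|_q=\kappa\|x-x'\|$. Transporting the shells and $\mu$ by this map proves the lemma. □

### B PROOF OF LEMMA 2

Write $M=M_l$. Let $Q_{l,s}$ be the density corresponding to $x_s=\Phi_l(s/M,0,\dots,0)$. At this parameter, $\theta_{l,s}$ equals one and all other tents of level $l$ vanish. Since $\chi(\eta_l,\eta_lz)=2\eta_l^qz$ for $z\in[0,1]$, equation (11) gives
$$\|x_s-\Phi_j(t)\|^q=R_{j,l}-2\eta_l^q+2\eta_l^qg_{l,s}(t_1),\qquad j<l.\tag{12}$$

Let $t^{(i)}$ be the parameter of $P_i$. Because $f$ is constant on shells, these parameters are independent and uniform given $\mathcal J$.

For each $s$, order the sample first by the groups of Section 4.1, and then by increasing $\bar g_{l,s}(t_1^{(i)})$. Break ties using fresh independent uniform variables. Let $\omega_s$ list the responses in this order. Given $\mathcal J$, each order is uniformly random within groups, and the orders for different $s$ are pairwise independent. This proves the first assertion.

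For the second assertion, exclude the following four events.

1. Some $J_i\ge l$. This has probability at most $m\lambda^l\le m/M$.
2. Some $t_1^{(i)}$ lies in the transition set. This has probability at most $m/M$.
3. For some $s$, two sample points have the same value of $\bar g_{l,s}$. This has probability at most $M\binom m2M^{-2}$.
4. Some $\rho(P_i,\hat P_i)>M^{-B}$. By (i) and Markov's inequality, this has probability at most $m/M$.

Their total probability is at most $4m^2/M$.

Outside these events, (12) applies to every sample point. The values $R_{j,l}$ increase from one group to the next by at least $r_l^q\ge4\eta_l^q$. Within a group, the values of $g_{l,s}$ differ by at least $M^{-2}$. The true distances from $Q_{l,s}$ therefore follow exactly the order that defines $\omega_s$, and their unscaled $q$-th powers differ by at least $2\eta_l^q/M^2$.

Unscaled distances are at most 2, so the distances in $\mathcal D$ differ by at least $\kappa\eta_l^2/(2M^2)$. Choose $B$ so that this exceeds $2M^{-B}$ for every $l\ge1$. The measurement errors then cannot change any of the orders, and $\mathbf Y(Q_{l,s})=\omega_s$ for all $s$.

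Finally, fix $m$ and take exact measurements. With probability $w_0^m>0$, all sample points lie in $S_0$. On that event, Chebyshev's inequality shows that each of the $m!$ orders is missed by all $M$ random orders with conditional probability at most $m!/M$. Letting $l\to\infty$ shows that some $m$ points are sorted in every possible order by queries in $\mathcal P$. Balls shatter these points, and $m$ was arbitrary. □
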